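# Direct Multi-grid Methods without Harmonic Aliasing: Planar Systems in $O(n\sqrt{\log n})$ Exact Operations after Set-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct multi-grid solvers are constructed with no assumption on the eigenvectors of the system. Consider any non-singular matrix of order $n$ with a bounded stencil on a two-dimensional grid and arbitrary variable coefficients. After a set-up that depends only on the matrix, each source vector is solved in $O(n\sqrt{\log n})$ operations. On a square grid the set-up takes $O(n^{3/2}\log^{3/2}n)$ expected operations. The bound per source vector extends to every non-singular complex matrix with a planar graph. It improves on the $O(n\log n)$ solves of nested dissection and of direct multi-grid with harmonic aliasing patterns. The proof rests on a rank inequality that limits how often a sweep in a random direction can break down. For periodic systems with a constant bounded stencil, in any fixed dimension, $O(n)$ operations suffice, set-up included. All counts refer to exact arithmetic, and numerical stability is not addressed.

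## I. Introduction

The subject of this paper is the exact solution of

$$Au=f,\tag{1}$$

where $A\in\mathbb C^{n\times n}$ is sparse and non-singular. When many source vectors share one matrix, the work splits into a *set-up*, which depends only on $A$, and a *solve*, which is repeated for each $f$. Both are measured here in exact arithmetic operations.

Navarrete Michelini [1] showed that a multi-grid cycle without smoothing becomes a direct solver when its coarse grids partition the fine grid and its inter-grid operators are suitably matched. His conditions [1, Thms. 4 and 5] are met by mirror filters, and the resulting algorithms are assigned a cost of $O(n\log n)$. Three restrictions are involved. The matrix must be diagonalizable. Its eigenvectors must alias in pairs at every level, as they do for periodic linear space invariant (LSI) systems. Finally, the count needs the coarse matrices to stay sparse, whereas their stencils grow in two or more dimensions [1, Sec. VIII].

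Later exact cycles treat Poisson's equation [2], or treat general block systems through Schur complements, which are usually dense [3]. For arbitrary coefficients in two dimensions the benchmark remains nested dissection [4], [5], with extensions to general matrices and fields in [6], [7]. Its solve costs $O(n\log n)$, and every symmetric elimination order on a square grid has fill of at least that order [8]. Methods based on low-rank compression can be faster, but they are approximate [9]. Periodic LSI systems can be solved by the discrete Fourier transform, whose exact cost was recently lowered to $O(n(\log n)^{1-10^{-13}})$ [10]. No $o(n\log n)$ solve valid for all complex matrices with a grid or planar pattern seems to have been known.

The contributions of this paper are the following.

1. For a bounded stencil on a two-dimensional grid, all three restrictions are removed and the cost is lowered. Every non-singular matrix has a direct multi-grid solve with $O(n\sqrt{\log n})$ operations, after set-up (Theorem 2, the main result).
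2. The same bound holds for the solve on graded meshes and on all planar graphs (Theorem 3).
3. Periodic LSI systems with a bounded stencil, in any fixed dimension, are solved in $O(n)$ operations, set-up included (Theorem 4).

Systems with harmonic aliasing patterns that belong to none of these classes are not covered by the new bounds.

The closest methods in structure are marching algorithms [11], [12]. They use each equation to determine an unknown ahead of a moving front. On a square grid this gives an $O(n)$ solve if the leading coefficients of the stencil are invertible. The new point here is the control of arbitrary breakdowns of the march, at all scales at once (Theorem 1).

Several other ideas are borrowed. Equations are postponed like the delayed pivots of [13], and levels are accumulated as in the non-standard form of [14]. The tension in Section III is modelled on the entanglement line tension of [15]. Theorem 3 uses geometric separators [16], a Calderón–Zygmund stopping rule [17] and vertex splitting as in [6]. Theorem 4 combines marching with transforms of sparse data [18]. Its bound is classical in one dimension and for Poisson-type equations [11].

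Section II fixes the setting. Section III proves the rank inequality, and Section IV builds the inter-grid operators. Section V presents the solvers, and Section VI gives an example.

## II. Preliminaries

### A. Local matrices

An operation is an addition, subtraction, multiplication, division or zero test. The fine grid is a set $\Omega\subset\{0,\dots,N-1\}^2$ of $n$ nodes, with $N\ge2$. Distances $|x-y|$ are taken in the maximum norm. Everything up to and including Theorem 2 holds over any field.

**Definition 1 (Local Matrix).** For an integer $r\ge1$, a matrix indexed by $\Omega$ is *$r$-local* if $A_{xy}=0$ whenever $|x-y|>r$.

**Remark 1.** Three reductions will be used.

- Up to $q$ unknowns per node, with as many equations, can be spread over a $q\times q$ block of a finer grid. The matrix becomes $q(r+1)$-local.
- Periodic boundaries are removed by folding each axis: $i\mapsto2i$ for $i<N/2$, and $i\mapsto2(N-i)-1$ otherwise. This at most doubles $r$.
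- Connected components can be solved separately, and each fits in a square of side $rn$. For fixed $r$, one may therefore replace $\log N$ by $\log n$ in the cost of a solve.

### B. Direct cycles

Consider restrictions $R_i$ of size $n_i\times n$ and interpolations $P_i$ of size $n\times n_i$, with $\sum_i n_i=n$. Assume that $A$ and the coarse matrices $A_i=R_iAP_i$ are non-singular. The *multiplicative cycle* computes

$$c_i=A_i^{-1}R_i\Big(f-A\sum_{j<i}P_jc_j\Big),$$

and the *additive cycle* computes $c_i=A_i^{-1}R_if$. Both return $\sum_iP_ic_i$. Their standard reading as block Gauss–Seidel and Jacobi steps gives a criterion that involves no eigenvectors.

**Proposition 1.** The multiplicative cycle returns $A^{-1}f$ for all $f$ if and only if $R_iAP_j=0$ for all $i<j$. The additive cycle does so if and only if $R_iAP_j=0$ for all $i\ne j$.

*Proof.* Stack the operators into square matrices $R$ and $P$. The output is $PG^{-1}Rf$, where $G$ is the block lower triangular part of $RAP$ in the first case, and its block diagonal part in the second. All the matrices are square, so $PG^{-1}RA=I$ is equivalent to $RAP=G$. ∎

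For a red–black harmonic configuration, in the notation of [1],

$$R_1AP_2=(\bar DW_L)\big(\bar\Pi_{R,L}\Lambda_L\widetilde\Pi_{I,L}-\bar\Pi_{R,H}\Lambda_H\widetilde\Pi_{I,H}\big)(\widetilde DV_L)^H .$$

The outer factors are invertible, so Theorem 4 of [1] is recovered. The difficulty in the general case is to satisfy the criterion with operators that are cheap to apply.

### C. Ranks

For $X,Y\subset\Omega$, let $\rho(X,Y)$ be the rank of the submatrix with rows $X$ and columns $Y$. It is submodular:

$$\rho(X,Y\cup Y')+\rho(X,Y\cap Y')\le\rho(X,Y)+\rho(X,Y').\tag{2}$$

Given a total order on $\Omega$, put $\iota(x,Y)=0$ if row $x$ is a linear combination of the preceding rows when all are restricted to the columns $Y$. Otherwise put $\iota(x,Y)=1$. This indicator is non-decreasing in $Y$. The rows with indicator $1$ are independent on $Y$, so

$$\sum_{x\in X}\iota(x,Y)\le\rho(X,Y),\tag{3}$$

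with equality when $X$ is an initial segment of the order.

## III. Blocked Equations

Let $A$ be non-singular and $r$-local. Set

$$J=\lceil\log_4N\rceil,\qquad m=\lceil\sqrt J\,\rceil,\qquad k_j=2mr\,4^j .$$

Each integer $\theta$ with $|\theta|\le m$ gives a sweep direction through the *height* $h_\theta(x)=mx_2-\theta x_1$. Locality implies

$$A_{xy}\ne0\ \Longrightarrow\ |h_\theta(x)-h_\theta(y)|\le k_0.\tag{4}$$

Sets defined by inequalities are always subsets of $\Omega$.

**Definition 2 (Tension).** For an integer $k\ge0$, let

$$S_\theta(k)=\sum_{t\in\mathbb Z}\rho(\{h_\theta<t\},\{h_\theta\ge t-k\}).$$

The *tension* in direction $\theta$ at scale $k$ is $\sigma_\theta(k)=S_\theta(k)-kn$.

**Lemma 1.** $0\le\sigma_\theta(k+1)\le\sigma_\theta(k)\le k_0n$.

*Proof.* Write $X=\{h_\theta<t\}$ and $Y=\{h_\theta\ge t-k\}$. Each node lies in $X\cap Y$ for exactly $k$ values of $t$. Hence

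$$\sigma_\theta(k)=\sum_t\big(\rho(X,Y)-|X\cap Y|\big).$$

The rows of $A$ are independent and $\Omega\setminus Y\subset X$. Therefore $\rho(X,Y)\ge|X|-|\Omega\setminus Y|=|X\cap Y|$.

When $k$ grows, each added column raises $|X\cap Y|$ by one and the rank by at most one. This gives monotonicity. For $k=0$, only the rows with $t-k_0\le h_\theta(x)<t$ can be non-zero, by (4). Thus $\sigma_\theta(0)\le k_0n$. ∎

Fix $|\theta|<m$, and write $h=h_\theta$ and $h_\pm=h_{\theta\pm1}$, so that $h_-+h_+=2h$. For integers $a,b$ define the cone

$$C(a,b)=\{h_-\ge a,\ h_+\ge b\}.$$

**Definition 3 (Fronts and Blocked Nodes).** Let $k\ge1$ and $o$ be integers. The *fronts* are the elements of $o+k\mathbb Z$, and $e(x)$ is the least front greater than $h(x)$. The nodes with a common value of $e$ form a *strip*. A total order is *compatible* if it lists the strips by increasing $e$. A node $x$ is *blocked* if

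$$\iota\big(x,\,C(h_-(x)-7k,\ h_+(x)-7k)\big)=0 .$$

Let $B_\theta(k,o)$ be the largest number of blocked nodes over all compatible orders.

The residual at a blocked node cannot be corrected from within its cone without disturbing an earlier equation. The next theorem charges such nodes to variations of the tension.

**Theorem 1.** If $o$ is uniformly distributed modulo $k$, then

$$4k\;\mathbb E\,B_\theta(k,o)\le\sigma_{\theta-1}(k)+\sigma_{\theta+1}(k)-2\sigma_\theta(4k).\tag{5}$$

*Proof.* For each $o$ choose an order attaining $B=B_\theta(k,o)$. The proof bounds, from both sides, the mean of the finite sum

$$W=\sum_{x\in\Omega}\ \sum_{a+b=2e(x)-8k-1}\iota(x,C(a,b)).$$

*Lower bound.* Define

$$\Phi(i)=\sum_{t\in\mathbb Z}\ \sum_{a+b=2t-i}\rho(\{h<t\},C(a,b)).$$

This sum is finite, because a non-zero term needs $t>\min h$, $a\le\max h_-$ and $b\le\max h_+$. By the equality case of (3), the strip ending at $t$ contributes to $W$ the amount

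$$\sum_{a+b=2t-8k-1}\big[\rho(\{h<t\},C(a,b))-\rho(\{h<t-k\},C(a,b))\big].$$

Each integer $t$ is a front with probability $1/k$. Hence

$$\mathbb E\,W=\frac{\Phi(8k+1)-\Phi(6k+1)}k.\tag{6}$$

Fix $t$ and $i\ge0$. Put $X=\{h<t\}$, $s=2t-i$ and $Y_a=\bigcup_{a'\ge a}C(a',s-a')$. Since $C(a,s-a)\cap Y_{a+1}=C(a+1,s-a)$, inequality (2) gives

$$\rho(X,Y_a)-\rho(X,Y_{a+1})\le\rho(X,C(a,s-a))-\rho(X,C(a+1,s-a)).$$

The set $Y_a$ is empty for large $a$. For very negative $a$ it equals $\{2h\ge s\}=\{h\ge t-\lfloor i/2\rfloor\}$. Summing over $a$ and $t$ yields

$$S_\theta(\lfloor i/2\rfloor)\le\Phi(i)-\Phi(i-1).$$

As $i$ runs from $6k+2$ to $8k+1$, the number $\lfloor i/2\rfloor$ takes each value from $3k+1$ to $4k$ twice. By (6) and Lemma 1,

$$\mathbb E\,W\ge\frac2k\sum_{l=3k+1}^{4k}\big(ln+\sigma_\theta(l)\big)\ge(7k+1)n+2\sigma_\theta(4k).\tag{7}$$

*Upper bound.* In a term of $W$ put $\alpha=h_-(x)-a$, $\beta=h_+(x)-b$ and $d(x)=e(x)-h(x)$. Then $\alpha+\beta=8k+1-2d(x)$, and $d(x)$ is uniform on $\{1,\dots,k\}$.

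In the terms with $\alpha<k$, enlarge the cone to $\{h_-\ge a\}$. By (3), these terms add up to at most

$$\sum_a\ \sum_{x:\,h_-(x)<a+k}\iota(x,\{h_-\ge a\})\le S_{\theta-1}(k).$$

In the same way, the terms with $\beta<k$ add up to at most $S_{\theta+1}(k)$.

Each $x$ has exactly $6k+2-2d(x)\ge4k$ terms with $\alpha,\beta\ge k$. In all of them $\alpha,\beta\le7k$, so they vanish if $x$ is blocked. Consequently

$$W\le S_{\theta-1}(k)+S_{\theta+1}(k)+\sum_x\big(6k+2-2d(x)\big)-4kB .$$

The mean of $2d(x)$ is $k+1$, so

$$\mathbb E\,W\le(7k+1)n+\sigma_{\theta-1}(k)+\sigma_{\theta+1}(k)-4k\,\mathbb E\,B .$$

Comparison with (7) proves (5). ∎

The right side of (5) is a second difference in the direction plus a decrement in the scale. The first part is small on average, and the second telescopes.

**Corollary 1.** Draw $\theta$, with $|\theta|<m$, with probability $w_\theta=m^{-1}\cos^2\frac{\pi\theta}{2m}$. Draw $o$ independently and uniformly from $\{0,\dots,k_J-1\}$. Then

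$$\mathbb E\sum_{j=0}^{J-1}k_{j+1}B_\theta(k_j,o)\le17k_0n .$$

*Proof.* The weights add up to one. Extended by zero outside $[-m,m]$, the function $w$ has a derivative with Lipschitz constant $\pi^2/(2m^3)$. Its second differences are therefore at most $5/m^3$ in absolute value. Summation by parts and Lemma 1 give

$$\sum_\theta w_\theta\big(\sigma_{\theta-1}(k)+\sigma_{\theta+1}(k)-2\sigma_\theta(k)\big)\le(2m+1)\frac5{m^3}k_0n\le\frac{15k_0n}{m^2}.$$

Let $\bar\sigma=\sum_\theta w_\theta\sigma_\theta$. By (5), the mean of the $j$th term is at most $15k_0n/m^2+2\bar\sigma(k_j)-2\bar\sigma(k_{j+1})$. Sum over $j$, and use $J\le m^2$ and $0\le\bar\sigma\le k_0n$. ∎

## IV. Inter-grid Operators

Fix $\theta$ and $o$. The fronts of level $j$ are $o+k_j\mathbb Z$, and $e_j(x)$ is the least of them above $h(x)$. Every front of level $j+1$ is also a front of level $j$.

Let $k=k_j$, let $c\in k\mathbb Z$, and let $e$ be a front of level $j$. They determine a *tile* $T$, its *window* $\widehat T$, and an enlarged window $T^+$:

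$$\begin{aligned}
T&=\{c\le x_1<c+k,\ \ e-k\le h<e\},\\
\widehat T&=\{c-9k\le x_1<c+10k,\ \ e-8k\le h<e+k_0\},\\
T^+&=\{c-9k-r\le x_1<c+10k+r,\ \ e-8k-k_0\le h<e+2k_0\}.
\end{aligned}$$

Every row with a non-zero entry in the columns $\widehat T$ belongs to $T^+$. The set $T^+$ is covered by $21\cdot11$ tiles of level $j$.

**Definition 4 (Levels and Interpolation Vectors).** Start with the *active set* $Z_0=\Omega$. At stage $j=0,\dots,J$, order the nodes by strips of level $j$. Within each strip put the nodes outside $Z_j$ first, and break the remaining ties lexicographically. Call this order $\prec_j$.

An active node $x$ in a tile $T$ receives *level $j$* if $\iota(x,\widehat T)=1$ for this order. In that case there is a vector $p_x$, supported in $\widehat T$, such that

$$(Ap_x)(x)=1,\qquad(Ap_x)(x')=0\quad\text{for all }x'\prec_jx.\tag{8}$$

The other active nodes form $Z_{j+1}$.

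**Lemma 2.** One has $|Z_{j+1}|\le B_\theta(k_j,o)$, and $Z_{J+1}$ is empty. If $P$ is the matrix with columns $p_x$, then $L=AP$ is unit lower triangular for a suitable order of the nodes.

*Proof.* Let $x\in T\cap Z_{j+1}$, and let $y$ lie in the cone of $x$ from Definition 3. This means $h(y)-h(x)\ge|y_1-x_1|-7k$.

If $h(y)\ge e+k_0$, then column $y$ vanishes in row $x$ and in all preceding rows, by (4). Otherwise $h(y)-h(x)<2k$. Then $|y_1-x_1|<9k$ and $h(y)\ge e-8k$, so $y\in\widehat T$. The dependence of row $x$ on $\widehat T$ therefore holds on the whole cone, and $x$ is blocked. At stage $J$ every such cone is all of $\Omega$, and no node is blocked because $A$ is non-singular.

Now order the nodes lexicographically by the triple $(e_j(x),j,x)$, where $j$ is the level of $x$. Let $x'$, of level $i$, come before $x$, of level $j$. By (8), it suffices to show $x'\prec_jx$.

- If $i<j$, then $h(x')<e_i(x')\le e_j(x)$, and $x'$ is inactive at stage $j$.
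- If $i=j$, the two orders agree.
- If $i>j$, then $e_j(x')\le e_i(x')<e_j(x)$.

In each case $x'\prec_jx$. ∎

Take as coarse grids the classes of nodes with the same level $j$ and the same front $e_j$. They partition $\Omega$. Use down-sampling for restriction and the vectors $p_x$ for interpolation. By Lemma 2 and Proposition 1, the multiplicative cycle is a direct solver. The vectors $p_x$ thus take the place of the mirror filter of [1].

A vector $p_x$ may fill its whole window, which makes $P$ too expensive to apply. To avoid this, apply Definition 4 also to $A^\top$, with the same $\theta$ and $o$. This gives active sets $Z'_j$ and a matrix $Q$ with columns $q_x$. The matrix $M=Q^\top A$ is unit triangular in a suitable order.

**Definition 5 (Skeleton).** The *skeleton* of level $j$ is

$$\Gamma_j=Z_j\cup Z_j'\cup\{x:\ 0\le h(x)-e<2k_0\text{ for some front }e\text{ of level }j\}.$$

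The skeletons are nested: $\Gamma_{j+1}\subset\Gamma_j$.

**Lemma 3.** Let $T$ be a tile of level $j$. If $x\in T$ has level $j$, then $Ap_x$ is supported in $\Gamma_j\cap T^+$. The same holds for $A^\top q_x$, with the levels defined by $A^\top$. Moreover,

$$|\Gamma_j\cap T^+|=O\big(r\min(k_j,N)\big).$$

*Proof.* By (8), the non-zero entries of $Ap_x$ with $h<e$ are at active nodes. The others satisfy $e\le h<e+2k_0$. This proves the claim on supports.

For the count it suffices to treat one tile. The third set in Definition 5 has at most $2k_0/m=4r$ nodes on each vertical line of the tile. When $j=0$, this set is all of $\Omega$.

For $j\ge1$, the tile is a union of $16$ tiles $U$ of level $j-1$. The columns $\widehat U$ of $A$ are independent and vanish outside the rows $U^+$. Exactly $|U^+|-|\widehat U|$ nodes of $U^+$ therefore have $\iota(x,\widehat U)=0$ in the order $\prec_{j-1}$. These nodes include $Z_j\cap U$.

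The frame $U^+\setminus\widehat U$ consists of $2r$ vertical lines with $O(\min(k_j,N))$ nodes each, and at most $4r$ nodes on each of $O(\min(k_j,N))$ other vertical lines. This bounds $|Z_j\cap U|$. The argument for $Z'_j$ is the same. ∎

## V. Direct Multi-grid Methods

### A. Arbitrary coefficients on a grid

Let $P_j$ and $Q_j$ now collect the columns of level $j$ of $P$ and $Q$. Put $L_j=AP_j$ and $M_j=Q_j^\top A$. Let $\widetilde P_j$ and $\widetilde Q_j$ be obtained from $P_j$ and $Q_j$ by setting the rows outside $\Gamma_j$ to zero. Only $L$, $M$, $\widetilde P_j$ and $\widetilde Q_j$ are stored.

**Table I.** The direct solver. The vectors $c$ and $b$ are split according to the levels of $P$ and $Q$, respectively.

| Step | Task |
|---|---|
| 1 | Solve the triangular system $Lc=f$. |
| 2 | Set $g=0$. For $j=J,\dots,0$: $\ g\leftarrow g+L_jc_j$, then $b_j\leftarrow\widetilde Q_j^\top g$. |
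| 3 | Set $w=0$. For $j=0,\dots,J$: $\ b_j\leftarrow b_j+M_jw$, then $w\leftarrow w+\widetilde P_jc_j$. |
| 4 | Solve the triangular system $Mu=b$ and return $u$. |

Step 1 is the multiplicative cycle, carried out on residuals. Steps 2–4 evaluate its output $Pc$.

**Theorem 2.** Let $A$ be a non-singular $r$-local matrix, over any field, on a set of $n$ nodes in $\{0,\dots,N-1\}^2$. For suitable $\theta$ and $o$, the algorithm in Table I returns $A^{-1}f$ for every $f$, using

$$O\big(r^2n\sqrt{\log N}\big)$$

operations and stored coefficients. The implied constant is absolute. For fixed $r$, a randomized set-up finds $\theta$, $o$ and the coefficients in $O(N^3\log^{3/2}N)$ expected operations.

*Proof.* When $b_j$ is formed in Step 2, the vector $g=\sum_{i\ge j}L_ic_i$ is supported in $\Gamma_j$. This follows from Lemma 3 and the nesting of the skeletons. Hence

$$\widetilde Q_j^\top g=Q_j^\top A\sum_{i\ge j}P_ic_i .$$

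When $b_j$ is updated in Step 3, the vector $w$ agrees with $\sum_{i<j}P_ic_i$ on $\Gamma_j$. The rows of $M_j$ are supported in $\Gamma_j$, so

$$M_jw=Q_j^\top A\sum_{i<j}P_ic_i .$$

Adding the two gives $b=Q^\top APc=Q^\top f$. Step 4 returns $(Q^\top A)^{-1}Q^\top f=A^{-1}f$.

Each stored coefficient is used at most twice. By Lemma 3, their number is $O(r\mu)$, where

$$\mu=\sum_{j=0}^Jk_j\big(|Z_j|+|Z_j'|\big).$$

Lemma 2 and Corollary 1, applied to $A$ and to $A^\top$, give $\mathbb E\,\mu\le36k_0n$. With probability at least $1/2$, therefore,

$$\mu\le72k_0n.\tag{9}$$

Since $k_0=2mr$ and $m=O(\sqrt{\log N})$, the bound on the solve follows. The set-up is treated in Appendix A. ∎

The square root comes from a balance. The first level costs $mn$, and the second differences in (5) cost $Jn/m$.

### B. Graded meshes and planar graphs

Let $D(x,\ell)\subset\mathbb R^2$ be the closed axis-parallel square with centre $x$ and side $2\ell$.

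**Definition 6 (Graded Matrix).** A matrix is *$r$-graded*, with $r\ge1$, if its indices are points $v\in\mathbb R^2$ with sizes $s_v>0$ such that the squares $D(v,s_v)$ have disjoint interiors, and $A_{vw}\ne0$ implies $|v-w|\le r\min(s_v,s_w)$.

The sizes may vary arbitrarily across the mesh. The *graph* of $A$ joins $v\ne w$ when $A_{vw}$ or $A_{wv}$ is non-zero.

**Theorem 3.** Let $A\in\mathbb C^{n\times n}$ be non-singular, with $n\ge2$. Suppose that its graph is planar, or that it is $r$-graded for a fixed $r$. Then there is a sequence of $O(n\sqrt{\log n})$ additions and multiplications by constants, depending only on $A$, that maps every $f$ to $A^{-1}f$.

The proof, in Appendix B, reduces the system to local systems of total size $O(n)$. No bound on the set-up is claimed in this case.

### C. Space invariant systems

**Theorem 4.** Fix $d$, $r$ and $q$. On the periodic grid $\mathbb Z_{N_1}\times\dots\times\mathbb Z_{N_d}$, let

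$$(Au)(x)=\sum_{|s|\le r}a_s\,u(x+s),\qquad a_s\in\mathbb C^{q\times q},$$

be non-singular of order $n$. Given the stencil, $f$ and primitive $N_i$th roots of unity, $A^{-1}f$ can be computed in $O(n)$ operations.

*Proof.* Let $q=1$ and use induction on $d$. For $d=0$ one division suffices. For $d\ge1$, let $N_1$ be the shortest side, and let $X$ be the set of nodes with $r\le x_i<N_i-r$ for all $i$. Its complement has at most $2rdn/N_1$ nodes.

Let $\delta$ be the lexicographically largest offset with $a_\delta\ne0$. Given the values outside $X+\delta$, the equations at $x\in X$, taken in lexicographic order, determine the values at $x+\delta$ one by one. This march costs $O(n)$.

March once from zero data to obtain $v$. The residual $g=f-Av$ vanishes on $X$. Its Fourier transform in $x_1$, computed from the definition, costs $O(N_1)$ per non-zero entry and so $O(n)$ in total.

The transform splits $Aw=g$ into $N_1$ non-singular systems in dimension $d-1$. Each has a constant stencil of radius $r$, obtained in $O(1)$ operations. By induction they are all solved in $O(n)$ operations.

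Evaluate the inverse transform only outside $X+\delta$, which again costs $O(n)$. This gives $u=v+w$ there. A second march gives $u$ everywhere.

For $q>1$, regard $A$ as a $q\times q$ matrix of commuting scalar LSI operators. Its determinant is a scalar LSI operator of radius at most $qr$. This operator is non-singular, because its eigenvalues are the determinants of the matrix symbols of $A$. Apply its inverse to each component of $f$, and then apply the adjugate, which has a bounded stencil. ∎

## VI. Example

Take the periodic five-point Helmholtz system of [1, Sec. VIII] on an $N\times N$ grid, with a wavenumber $\nu$ for which it is non-singular. In Theorem 4, $\delta=(1,0)$. The first march leaves a residual on at most $4N-4$ nodes, that is, $124$ of the $1024$ nodes when $N=32$. The transform gives $N$ cyclic systems with stencils

$$\big[-1,\ \ 4-\nu^2-2\cos(2\pi\xi/N),\ \ -1\big],\qquad\xi=0,\dots,N-1 .$$

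No stencil grows, and the total cost is $O(n)$.

Now let $\nu$ vary in space and cut an arbitrary set of links, keeping the matrix non-singular. The Fourier vectors are in general no longer eigenvectors. The march breaks down at every cut horizontal link, which may happen at a fixed fraction of the nodes. Theorem 2 still applies after folding, with $r=2$, and (9) reads

$$\sum_j4^j\big(|Z_j|+|Z_j'|\big)\le72n .$$

In nested dissection, on the order of $n/4^j$ nodes survive to cells of side $4^j$, so the corresponding sum has order $n\log n$.

## VII. Conclusions

In two dimensions, a direct multi-grid solver needs neither harmonic aliasing nor diagonalizability. Non-singularity and a bounded stencil, or a planar graph, give an exact solve in $O(n\sqrt{\log n})$ operations after set-up. For periodic LSI systems with bounded stencils the optimal order $n$ is reached in every fixed dimension.

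It remains open whether $O(n)$ is possible for all planar systems. On square grids, the set-up bound exceeds that of classical nested dissection by a factor $\log^{3/2}n$. Marching is also known to amplify rounding errors, so a floating-point version would need a separate analysis.

## Appendix A. Proof of the Set-up Bound in Theorem 2

Let $r$ be fixed. At stage $j$ the sets $Z_j$, $Z_j'$ and $\Gamma_j$ are known. Take a tile $T$ with front $e$, and put $\kappa=\min(k_j,N)$. The set $T^+$ lies in a square of side $O(\kappa)$.

Consider vectors $p$ supported in $\widehat T$. Impose $(Ap)(x)=0$ at all nodes with $h(x)<e$, except the active nodes in the strip of $T$. *Mark* the unknowns within distance $r$ of $\Gamma_j\cap T^+$. There are $O(\kappa)$ of them, and they determine both $p$ and $Ap$ on $\Gamma_j$.

The projection of the solution space onto the marked unknowns is computed on a quadtree. For a square $V$ of side $s$, consider the equations located in $V$ and the unknowns within distance $r$ of $V$. Let $b_V$ of these unknowns be marked. Store a basis of the solution space projected onto the unknowns that are marked or lie within distance $r$ of the complement of $V$. There are $O(s+b_V)$ such unknowns.

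The children of $V$ retain every unknown that two of them share or that $V$ retains. Gaussian elimination therefore produces the basis for $V$ from theirs in $O((s+b_V)^3)$ operations. On each layer of the tree $\sum_Vb_V=O(\kappa)$, so a layer costs $O(\kappa^3)$. The tree costs $O(\kappa^3\log N)$.

Bring the final basis to echelon form with respect to the values of $Ap$ at the active nodes of the strip in $T^+$, ordered by $\prec_j$. An active node $x\in T$ has level $j$ exactly when it is a leading position. The corresponding vector gives $p_x$ and $Ap_x$ on $\Gamma_j$. This costs $O(\kappa^3)$ more. The matrix $A^\top$ is treated in the same way.

If $k_j\le N$, there are $O(mN^2/k_j^2)$ tiles, and the stage costs $O(mN^2k_j\log N)$. If $k_j>N$, there are $O(mN/k_j)$ tiles because $k_J=O(mN)$, and the stage costs $O(mN^4k_j^{-1}\log N)$. Both sums over $j$ are geometric, with total $O(mN^3\log N)$. Repeating the random choice until (9) holds takes at most two trials on average. ∎

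## Appendix B. Proof of Theorem 3

Steps 1–4 treat graded matrices, with constants depending on $r$. Adjacent nodes have sizes within a factor $r$, so degrees are bounded and $A^HA$ is $2r^2$-graded. Since $A^{-1}=(A^HA)^{-1}A^H$, we may assume that $A$ is Hermitian positive definite.

**Step 1: Local scales.** Let $\gamma=\sum_vs_v^{-1}\mathbf 1_{D(v,s_v)}$, so that $\int\gamma^2=4n$. Put $\eta=1/(104r)$ and $\lambda_i=4^i$ for $i\in\mathbb Z$. A square is *$i$-heavy* if the mean of $\gamma$ on it is at least $\lambda_i$. Define

$$t_i(x)=\sup\Big(\{0\}\cup\{\ell-\eta|x-y|:\ D(y,\ell)\text{ is }i\text{-heavy}\}\Big),\qquad H_i=\{t_i>0\}.$$

The function $t_i$ is $\eta$-Lipschitz and satisfies $4\lambda_it_i^2\le\int\gamma$. Doubling a heavy square shows that $t_{i-1}\ge2t_i$.

No square $D(x,\ell)$ with $\ell>t_i(x)$ is $i$-heavy. By continuity,

$$\sum_{v:\,D(v,s_v)\subset D(x,\ell)}s_v\le\lambda_i\ell^2\qquad\text{for }\ell\ge t_i(x).\tag{10}$$

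Let $\gamma^*(x)$ be the supremum of the means of $\gamma$ over squares centred at $x$. On $H_i$ one has $\gamma^*\ge\lambda_i(1+1/\eta)^{-2}$. The Hardy–Littlewood inequality $\|\gamma^*\|_2\le C\|\gamma\|_2$ [17] then gives

$$\sum_i\lambda_i^2\operatorname{area}(H_i)=O(n).\tag{11}$$

**Step 2: Separators.** Fix $i$ and write $t=t_i$, $\lambda=\lambda_i$. A node is *large* if $rs_v\ge t(v)$, and *small* otherwise. Choose *centres* greedily among the small nodes, each outside the squares $D(z,t(z))$ of the earlier centres, until these squares cover all small nodes.

By the Lipschitz property, the squares $D(z,t(z)/3)$ are disjoint and lie in $H_i$. Hence

$$\sum_z t(z)^2=O(\operatorname{area}(H_i)).\tag{12}$$

Let $\mathcal N(z)=\{v:\ |v-z|\le4t(z),\ s_v\le2t(z)\}$. On this set $t(v)/t(z)\in[\frac12,\frac32]$, so each node belongs to $O(1)$ such sets. By (10),

$$\sum_{v\in\mathcal N(z)}s_v\le36\lambda t(z)^2.\tag{13}$$

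Draw $\ell_z$ uniformly from $[t(z),2t(z)]$. A small node $v$ is *cut* by $z$ if $\big||v-z|-\ell_z\big|\le rs_v$. Such a node satisfies $|v-z|\le2t(z)+t(v)$, and so lies in $\mathcal N(z)$. The probability that $z$ cuts $v$ is at most $2rs_v/t(z)$.

By (13), with probability at least $1/2$ the centre $z$ cuts at most $144r\lambda t(z)$ nodes. Condition $\ell_z$ on this event, independently for all centres and all $i$.

Let $E_i$ be the set of nodes that are large or cut. Then

$$\Pr(v\in E_i)=O\big(s_v/t_i(v)\big)\qquad\text{whenever }t_i(v)>0.\tag{14}$$

Put $\tau(v)=\max(t(v),rs_v)$. Every $v\in E_i$ satisfies

$$\lambda\tau(v)\ge1/(288r).\tag{15}$$

For a cut node this follows from $1\le144r\lambda t(z)$. For a large node it follows from (10) with $x=v$ and $\ell=rs_v$.

By (15), $E_i$ is empty for very negative $i$. For large $i$ one has $t_i=0$, and $E_i$ contains every node. The sets $F_i=E_i\setminus\bigcup_{j<i}E_j$ thus form a finite partition.

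**Step 3: Elimination.** Eliminate the blocks $F_i$ in decreasing order of $i$. Let $A^{(i)}$ be the Schur complement just before $F_i$ is eliminated. Block substitution uses two solves with each diagonal block $A^{(i)}[F_i,F_i]$. It also uses one product with each of the two blocks of $A^{(i)}$ that couple $F_i$ to $\bigcup_{j<i}F_j$.

Suppose $A^{(i)}_{vw}\ne0$ with $v\ne w$. Then $v$ and $w$ are adjacent in $A$, or they are joined by a path whose inner nodes lie outside $E_i$. In the second case the inner nodes are small and uncut. One of them lies in some $D(z,t(z))$, so all of them lie in $D(z,\ell_z)$. An endpoint $v$, adjacent to an inner node $v'$, satisfies

$$s_v\le|v-v'|\le rs_{v'}<t(v')\le\tfrac32t(z).$$

Hence $v,w\in\mathcal N(z)$.

By (13), (14) and $t_j\ge2^{i-j}t_i$, the mean of $|\mathcal N(z)\cap E_j|$ is $O(2^{j-i}\lambda t(z))$ for $j\le i$. By independence, the expected number of non-zero entries in all the coupling blocks is

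$$O(n)+\sum_i\sum_zO\big(\lambda_i^2t_i(z)^2\big)=O(n),$$

using (11) and (12). Fix an outcome that meets this bound.

**Step 4: The diagonal blocks as local systems.** By Step 3, a non-zero entry of $A^{(i)}[F_i,F_i]$ at $v\ne w$ implies $|v-w|\le16\tau(v)$. Since $s_w\le|v-w|$ and $t$ is $\eta$-Lipschitz, also $\tau(w)\le16r\tau(v)$.

Measure lengths in the unit $1/(288r\lambda)$, so that $\tau\ge1$ on $F_i$. A node has *class* $a$ if $2^a\le\tau(v)<2^{a+1}$. Its *cell* is the dyadic square of side $2^{a+1}$ that contains it. A cell contains $O(1)$ large nodes of its class, because their squares are disjoint. It contains $O(2^a)$ cut nodes of its class, because only $O(1)$ centres can cut them.

Give each node a *home* in $\mathbb Z^2$. For a large node, take the centre of its cell. For cut nodes, take points on the diagonal of the cell, each used $O(1)$ times for that cell. The horizontal and vertical *tracks* of $v$ consist of the lattice points on the two lines through its home, up to distance $50r\tau(v)$.

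For a non-zero entry, the two homes are within $(18+32r)\tau(v)\le50r\tau(v)$ of each other, and likewise with $\tau(w)$. The horizontal track of $v$ therefore meets the vertical track of $w$.

Each lattice point lies on $O(1)$ tracks, for the following reasons.

- Along the tracks of a cut node, $t$ stays within $[\frac12,\frac32]\,t(v)$, by the choice of $\eta$. Only $O(1)$ classes and cells can contribute at one point, and each cell contributes $O(1)$ tracks.
- The tracks of a large node of class $a$ lie on lines whose index is an odd multiple of $2^a$. The line determines the class, so again only $O(1)$ cells contribute.

Place the unknown $u_w$ at its home, and copy it along its vertical track by equations between neighbouring points. Along the horizontal track of $v$, introduce partial sums running from both ends towards the home. They collect each term $A^{(i)}_{vw}u_w$ where the tracks meet. At the home, impose that the total equals the source term.

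The added unknowns are determined by substitution, and eliminating them leaves $A^{(i)}[F_i,F_i]$. The new system is therefore non-singular. It is $1$-local, with $O(1)$ unknowns and equally many equations per point.

In the original units, its order is $n_i=O\big(\sum_{v\in F_i}\lambda\tau(v)\big)$. The cut nodes contribute $O(\lambda^2\operatorname{area}(H_i))$, by (12). A large node of $F_i$ is small for the index $i-1$, so $D(v,s_v)\subset H_{i-1}$. By (15), it contributes $O(\lambda^2s_v^2)$.

Thus $n_i=O(\lambda_i^2\operatorname{area}(H_{i-1}))$, and $\sum_in_i=O(n)$ by (11). Theorem 2 and Remark 1 now prove the graded case.

**Step 5: Planar graphs.** Assume that the graph is connected and has an edge. Replace each vertex by a path with one node per incident edge, in the cyclic order of a plane drawing. Each new node holds a copy of the unknown and a partial sum of the equation. This gives an equivalent non-singular system with two unknowns per node, on a planar graph of degree at most $3$ with $O(n)$ nodes.

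Inside each face insert a cycle with one vertex for every corner and one for every edge side of the boundary walk. Join a corner vertex to the node at that corner, and an edge vertex to both ends of that edge. Join the whole cycle to a new central vertex. The result is a simple triangulation in which the nodes of the system have degree at most $12$. Choose a triangle at a central vertex as the outer face.

By Koebe's theorem [19], a simple plane triangulation is the tangency graph of discs with disjoint interiors, with each inner disc surrounded by its neighbours. By the ring lemma [20], if a disc is surrounded by a ring of at most $12$ tangent discs, each of their radii is at least an absolute constant times its own. Adjacent nodes of the system therefore have comparable radii.

In each such disc of radius $R$, place two squares of side $R/2$ with disjoint interiors, one for each unknown. The system is then $r$-graded for an absolute constant $r$, and the graded case applies. ∎
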